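\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\hel}{d_{\mathrm{H}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Identity testing under local label mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonne and Wimmer studied identity testing when the unknown distribution over $n$ elements is promised to be a relabeling of the reference. They showed that testing at a small constant distance takes $\Theta(\log^2 n)$ samples, while tolerant testing can take nearly $n$. We ask how far these bounds improve when the relabeling is also \emph{local}, meaning that each label moves at most $w$ steps in a known graph.

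Without tolerance, volume growth decides the answer. In any hereditary family of graphs, for fixed $w\ge2$ and a small fixed distance, the worst-case sample complexity is $O(1)$ if balls grow subexponentially, and remains $\Theta(\log^2 n)$ otherwise. With tolerance, the cost is polynomial even on the path. There, for every fixed $w\geq 1$ and every small enough fixed gap, the sample complexity is $\Theta(n^{1-1/(2w)})$. The lower bound matches joint moments of permutations of bounded displacement, using a noncommutative Schur function of divided difference operators.
\end{abstract}

\section{Introduction}

Suppose that a row of sensors was wired in a hurry, and that some cables went into the wrong sockets. You know how often each sensor ought to fire. You also know that the cables are short, so that none can be more than a few sockets away from its proper place. How many readings does it take to find out whether the wiring has distorted the data? And how many to find out by how much?

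Canonne and Wimmer~\cite{CW21} introduced these questions for arbitrary rewirings. In their model, a tester knows a distribution $q$ over $[n]$ and receives independent samples from $p=q\circ\pi$, for an unknown permutation $\pi$. They proved that $\Theta(\log^2 n)$ samples are necessary and sufficient to test identity at a small constant distance. They also proved that, for every $c>0$, tolerant testing with a small enough constant gap needs $\Omega(n^{1-c})$ samples.

We add geometry to their promise. Let $G$ be a known graph on $[n]$, with shortest-path distance $\dist$. Call $\pi$ \emph{$w$-local} if $\dist(i,\pi(i))\le w$ for all $i$. Under the promise that $p=q\circ\pi$ for a $w$-local $\pi$, we consider two sample complexities, both for success probability $2/3$:
\begin{itemize}
\item $S(G,w,\eps)$, for distinguishing $p=q$ from $\tv(p,q)>\eps$, in the worst case over $q$;
\item $T(G,w,\delta)$, for distinguishing $\tv(p,q)\le\eps$ from $\tv(p,q)>\eps+\delta$, in the worst case over $q$ and $\eps$.
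\end{itemize}
The complete graph gives the model of~\cite{CW21}. The path $P_n$ with $w=1$ describes off-by-one errors, and the hypercube describes errors in a few bits of a label.

\subsection{Our results}

Our first result identifies when locality removes the $\log^2 n$. A family of graphs is \emph{hereditary} if it is closed under taking induced subgraphs. It has \emph{subexponential growth} if its balls of radius $r$ have at most $e^{o(r)}$ vertices, uniformly over the family.

\begin{theorem}[Corollary~\ref{cor:dichotomy}, informal]
Fix a hereditary family, an integer $w\ge2$, and a small enough $\eps>0$. The largest value of $S(G,w,\eps)$ over $n$-vertex members of the family is $O(1)$ if the family has subexponential growth, and $\Theta(\log^2 n)$ otherwise.
\end{theorem}

Thus a constant number of samples suffices on grids of fixed dimension, while on binary trees locality saves only a constant factor. The condition $w\geq2$ cannot be dropped. We also prove bounds for each individual graph. Write $B(v,r)$ for the ball of radius $r$ around $v$, and let
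\begin{equation}\label{eq:N}
N_G(\eta)=\max\bigl\{\,|B(v,r)| \;:\; v\in[n],\ r\in\mathbb Z_{\ge0},\ |B(v,r)|\ge e^{\eta r}\,\bigr\}
\end{equation}
be the size of the largest ball that grows at exponential rate $\eta$. This quantity takes the place of the domain size. By Theorems~\ref{thm:ub} and~\ref{thm:lb}, there are absolute constants $c,C,\eps_0>0$ such that, for every $G$, every $w\ge3$ and every $\eps\le\eps_0$,
\[
c\,\log^2 N_G\Bigl(\frac{C\eps\log(1/\eps)}{w}\Bigr)\;\le\; S(G,w,\eps)\;\le\;\frac{C}{\eps^4}\log^2\Bigl(1+N_G\Bigl(\frac{\eps^2}{4w}\Bigr)\Bigr).
\]

One might expect tolerant testing to become easy on the path as well. Our main result shows that it does not, and gives the exact exponent for every displacement.

\begin{theorem}[Theorems~\ref{thm:tol-ub} and~\ref{thm:tol-lb}, informal]
For every fixed $w\ge1$ there is $\delta_w>0$ such that, for every fixed $\delta\in(0,\delta_w]$,
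\[
T(P_n,w,\delta)=\Theta\bigl(n^{1-\frac1{2w}}\bigr).
\]
\end{theorem}

Under this promise, the worst-case gap between non-tolerant and tolerant testing is therefore $O(1)$ against $n^{1-c}$, with $c$ as small as we like. The lower bound transfers to \emph{every} connected graph when $w\ge3$, with $\lfloor w/3\rfloor$ in place of $w$ (Corollary~\ref{cor:connected}). We do not optimize $\delta_w$.

Finally, the $\Omega(\sqrt n)$ bound of~\cite{CW21} for constant-factor approximation of the distance survives under off-by-one errors.

\begin{theorem}[Theorem~\ref{thm:mult}, informal]
For every constant $C>1$ there is a constant $\eps>0$ such that distinguishing $\eps$-close from $C\eps$-far on $P_n$, with $w=1$, requires $\Omega(\sqrt n)$ samples in the worst case.
\end{theorem}

\subsection{Previous work}

With no promise and constant distance parameters, identity testing takes $\Theta(\sqrt n)$ samples~\cite{Pan08,VV17}, and tolerant testing takes $\Theta(n/\log n)$~\cite{VV11,JHW18}. The intermediate regimes are treated in~\cite{CJKL22}. The closest work to ours is~\cite{CW21}. We borrow from it the idea of cascading mass through many scales, and that of repeating a hard block many times. It does not consider a metric on the labels. Ferreira Pinto Jr.\ and Harms~\cite{FH24} do study mislabeling on geometric domains, in a model where labels are merged rather than permuted.

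Our non-tolerant tester is a localized cross-entropy test. That cross-entropy certifies closeness under an assumption on the entropy, by Pinsker's inequality, is known from the verification of random circuit sampling~\cite{BFNV19}. The role of growth is analogous to its role in Avez's theorem that finitely supported random walks on groups of subexponential growth have zero entropy~\cite{Ave74}.

Polynomial estimators and moment matching are standard tools for tolerant problems~\cite{VV11,WY16,JHW18}. The additional difficulty here is that a local permutation correlates nearby probabilities, so \emph{joint} moments must be matched as well. To do so we use products of divided differences studied by Fomin and Stanley~\cite{FS94}. The operator we extract from them is a noncommutative Schur function of hook shape, in the sense of Fomin and Greene~\cite{FG98}. The property~\eqref{eq:ideal} below is a localized form of the one that defines Lam's affine Fomin--Stanley subalgebra~\cite[Section~5.2]{Lam08}. The random packing in Claim~\ref{clm:bounded} is an instance of Shearer's measure~\cite{She85}. We prove all the facts we need about these objects.

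\medskip
\noindent\textbf{Organization.} Section~\ref{sec:testing} treats non-tolerant testing and ends with the dichotomy. Section~\ref{sec:tolerant} treats tolerant testing, and its proofs can be read independently.

\section{Preliminaries}

Logarithms are natural unless a base is shown. For distributions $p,q$ we write
\[
\tv(p,q)=\tfrac12\|p-q\|_1,\qquad \hel^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2,\qquad \KL(p\|q)=\sum_ip_i\log\frac{p_i}{q_i}.
\]
We use Pinsker's inequality $\KL\ge2\tv^2$, the bound $\tv\le\hel$, and the subadditivity of $\hel^2$ over product distributions. The divided difference of a function $g$ is denoted $g[y_0,\dots,y_k]$. It is symmetric in its arguments and satisfies
\begin{equation}\label{eq:dd}
g[y_1,\dots,y_k]-g[y_0,\dots,y_{k-1}]=(y_k-y_0)\,g[y_0,\dots,y_k].
\end{equation}
We also need the following form of the birthday bound.

\begin{lemma}\label{lem:birthday}
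Let $p$ be a random distribution whose restrictions to the parts of a fixed partition are independent. Suppose that each part has a deterministic total mass, at most $\mu$. Then the law of $m$ samples from $p$ is within total variation distance $m^2\mu$ of $(\E p)^{\otimes m}$.
\end{lemma}
\begin{proof}
The sequence of parts containing the samples has the same law in both experiments, and it has a repetition with probability at most $m^2\mu$. Given a sequence with no repetition, the two conditional laws agree, by independence.
\end{proof}

\section{Testing}\label{sec:testing}

\subsection{Upper bound}

\begin{theorem}\label{thm:ub}
Let $G$ be any graph, $w\ge1$, $\eps\in(0,1]$, and $N=N_G(\eps^2/(4w))$. Then
$S(G,w,\eps)=O\bigl(\log^2(1+N)/\eps^4\bigr)$, and Algorithm~\ref{alg:test} achieves this bound.
\end{theorem}

\begin{algorithm}[ht]
\caption{Identity testing under a $w$-local relabeling}\label{alg:test}
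\begin{algorithmic}[1]
\State Discard the components of $G$ that have no mass under $q$. Set $\eta\gets\eps^2/(2w)$.
\State Compute $M_i\gets\max_j q_je^{-\eta\dist(i,j)}$, $Z\gets\sum_iM_i$, and $u_i\gets M_i/Z$.
\State Let $\varphi(i)=\log(1+q_i/u_i)$, and let $\hat\varphi$ be its average over $O(\log^2(1+N)/\eps^4)$ samples.
\State Reject if $\E_q\varphi-\hat\varphi>\eps^2/4$. Otherwise accept.
\end{algorithmic}
\end{algorithm}

\begin{proof}
The discarded components have no mass under $p$ either. On the others, $u$ is a positive probability distribution with $|\log(u_i/u_j)|\le\eta\dist(i,j)$. By~\eqref{eq:N}, every ball of radius $r$ has at most $N+e^{\eta r/2}$ vertices. Hence
\[
Z\le\max_j\sum_ie^{-\eta\dist(i,j)}=\max_j\,(1-e^{-\eta})\sum_{r\ge0}|B(j,r)|e^{-\eta r}\le N+\frac{1-e^{-\eta}}{1-e^{-\eta/2}}\le N+2 .
\]
Since $q_i\le M_i$, the function $\varphi$ takes values in $[0,\log(N+3)]$.

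\begin{claim}
If $p=q\circ\pi$ with $\pi$ $w$-local, then $\E_q\varphi-\E_p\varphi\ge\tv(p,q)^2-\eta w$.
\end{claim}
\begin{proof}
For $x\ge0$ and $y>0$, let $F(x,y)=(x+y)\log(1+x/y)-x$. Then
$y\,\partial F/\partial y=y\log(1+x/y)-x\in[-x,0]$, so $|F(x,y)-F(x,y')|\le x|\log(y/y')|$. It follows that
\[
\sum_iF(p_i,u_i)\le\sum_iF(q_{\pi(i)},u_{\pi(i)})+\eta w=\sum_iF(q_i,u_i)+\eta w .
\]
On the other hand,
\[
\sum_i\bigl(F(p_i,u_i)-F(q_i,u_i)-(p_i-q_i)\varphi(i)\bigr)
=2\,\KL\Bigl(\frac{p+u}2\Big\|\frac{q+u}2\Bigr)\ge\tv(p,q)^2
\]
by Pinsker's inequality. The two displays together give the claim.
\end{proof}

So $\E_q\varphi-\E_p\varphi$ is zero if $p=q$, and exceeds $\eps^2/2$ if $\tv(p,q)>\eps$. By Hoeffding's inequality, $|\hat\varphi-\E_p\varphi|\le\eps^2/10$ with probability at least $2/3$, and in that case the answer is correct.
\end{proof}

\begin{remark}[Tolerance]\label{rem:tolerance}
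Since $|\E_q\varphi-\E_p\varphi|\le\tv(p,q)\log(N+3)$, the algorithm also accepts, with probability $2/3$, when $\tv(p,q)\le\eps^2/(8\log(N+3))$. On the path, $2r+1\ge e^{\eta r}$ forces $r\le4/\eta^2$, so $\log(N+3)=O(\log(2w/\eps))$. Both the sample size and the tolerance are then independent of $n$.
\end{remark}

\subsection{Lower bound}

We now show that any large ball of exponential growth carries a hard instance.

\begin{theorem}\label{thm:lb}
There is an absolute constant $c>0$ such that, for every graph $G$, every $w\ge3$, every $\gamma\in(0,1]$ and every $0<\eps\le c\gamma/\log(2/\gamma)$, we have $S(G,w,\eps)\ge c\log^2N_G(\gamma/w)$.
\end{theorem}

The main step is a cascade on a tree. The tree may have long stretches without branching. We carry mass down through the even levels, and use the odd levels, which hold no mass, to close the cycles of the permutation.

\begin{lemma}\label{lem:tree}
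For each $\Delta\ge2$ there is $c>0$ with the following property. Let $\gamma\in(0,1]$, and consider a rooted tree with $N\ge2$ vertices, at most $\Delta$ children per vertex, and depth at most $(\log N)/\gamma$. For every $0<\eps\le c\gamma/\log(2/\gamma)$ there is a reference on its vertices for which identity testing at distance $\eps$ needs at least $c\log^2N$ samples. This holds even if $\pi$ sends each vertex to itself, or to an ancestor or descendant at most two levels away.
\end{lemma}

\begin{proof}
Constants may depend on $\Delta$. Let $C$ be a large constant. If $N<(C/\gamma)^8$, put masses $\frac12\pm\eps$ on the two ends of an edge. Detecting their exchange takes $\Omega(1/\eps^2)=\Omega(\log^2N)$ samples. From now on, assume $N\ge(C/\gamma)^8$.

Repeatedly cut off the subtree of a deepest vertex whose current subtree has at least $\sqrt N$ vertices. Each piece has between $\sqrt N$ and $(\Delta+1)\sqrt N$ vertices, so we obtain $K=\Omega(\sqrt N)$ disjoint rooted pieces.

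\begin{claim}\label{clm:piece}
On each piece there are a distribution $q$ and a random permitted permutation $\pi$ such that $p=q\circ\pi$ satisfies
\[
\hel^2(\E p,q)=O(1/\log^2N),\qquad \E\,\tv(p,q)=\Omega\bigl(\gamma/\log(2/\gamma)\bigr).
\]
\end{claim}
\begin{proof}
Measure depth from the root of the piece. At least a $1/(\Delta+1)$ fraction of its vertices have even depth, and there are at most $1+(\log N)/\gamma$ levels. By our assumption on $N$, some even level $2\ell$ has at least $N^{1/4}$ vertices. Keep only these vertices, which we call leaves, and their ancestors.

Let $V_t$ be the ancestor at depth $2t$ of a uniformly random leaf, and let $f_t$ be its law. The conditional entropies $h_t=H(V_t\mid V_{t-1})$ satisfy
\[
h_t\le2\log\Delta,\qquad \Lambda:=\sum_{t=1}^\ell h_t=H(V_\ell)\ge\tfrac14\log N .
\]
Let $s=\lfloor\Lambda/(8\log\Delta)\rfloor$, so that $s=\Omega(\log N)$ and $\ell\ge4s$. For $0\le t\le\ell$ set
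\[
\psi_t=\min\Bigl\{1,\frac ts,\frac{\ell-t}s\Bigr\},\qquad A=\sum_t\psi_t^2\in[2s,\ell],\qquad a_t=\frac{\psi_t^2}A,
\]
and let $q=\sum_ta_tf_t$. This distribution vanishes at the root, at the leaves, and on the odd levels.

Let each internal vertex independently choose a child, with probability proportional to the number of leaves in that child's subtree. The chosen edges partition the tree into downward paths, each ending at a leaf. On each path, rotate the values of $q$ one step along the cycle that descends through the vertices of even depth and returns through those of odd depth. Consecutive vertices of this cycle are at most two levels apart, so the permutation is permitted.

Consider a vertex $v$ at depth $2t\ge2$, with grandparent $v'$. With probability $f_t(v)/f_{t-1}(v')$ they lie on the same path, and $p_v=q_{v'}$. Otherwise $p_v=0$. At the root and on the odd levels, $p$ vanishes. Thus $\E p=\sum_{t\ge1}a_{t-1}f_t$, and
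\[
\hel^2(\E p,q)=\frac1A\sum_{t=1}^\ell(\psi_t-\psi_{t-1})^2=\frac2{sA}\le\frac1{s^2}.
\]

For the distance, let $V_t'$ be a conditionally independent copy of $V_t$ given $V_{t-1}$, and put $g_t=\Pr[V_t\ne V_t']$. Since $\tv(p,q)\ge q(\{v:p_v=0\})$, we have $\E\,\tv(p,q)\ge\bar g:=\sum_{t\geq1}a_tg_t$. Fano's inequality gives
\[
h_t=H(V_t\mid V_{t-1},V_t')\le g_t\log(e\Delta^2/g_t).
\]
The right side is concave and increasing in $g_t\in[0,1]$. At most $2s$ indices $t\ge1$ have $\psi_t<1$, so
\[
\bar g\log\frac{e\Delta^2}{\bar g}\ge\sum_ta_th_t\ge\frac{\Lambda-4s\log\Delta}{A}\ge\frac\Lambda{2\ell}\ge\frac\gamma4 .
\]
Hence $\bar g=\Omega(\gamma/\log(2/\gamma))$.
\end{proof}

Give each piece weight $1/K$, permute the pieces independently, and call the resulting distributions $q$ and $p$ again. Then $\tv(p,q)$ is an average of $K$ independent variables in $[0,1]$, with mean $\beta=\Omega(\gamma/\log(2/\gamma))$. By Chebyshev's inequality it exceeds $\beta/2\ge\eps$, except with probability $4/(K\beta)\le1/20$. By Lemma~\ref{lem:birthday} and Claim~\ref{clm:piece}, the law of $m$ samples from $p$ is within
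\[
m^2/K+\sqrt m\,\hel(\E p,q)=O\bigl(m^2/\sqrt N+\sqrt m/\log N\bigr)
\]
of $q^{\otimes m}$. This is at most $1/10$ when $m\le c\log^2N$ and $c$ is small. No tester can then succeed with probability $2/3$ in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $B(v,r)$ attain $N=N_G(\gamma/w)$. We may assume $N\ge2$. Put $k=\lfloor w/3\rfloor\ge w/5$. Moving towards $v$ along shortest paths, $k$ steps at a time, gives a rooted tree $T_0$ on $B(v,r)$. It has depth at most $\lceil r/k\rceil$, and each vertex is within distance $k$ of its parent.

We now reduce the degrees. For each internal vertex $u$, list its children $c_1,c_2,\dots$ in $T_0$ by decreasing subtree size. Form a new tree $T_1$ by attaching $c_1$ to $u$, and $c_j$ to $c_{\lfloor j/2\rfloor}$ for $j\ge2$. Every vertex has at most three children in $T_1$. The vertex $c_j$ lies $1+\lfloor\log_2j\rfloor$ levels below $u$ in $T_1$, and its subtree in $T_0$ has at most $1/j$ times the size of the subtree of $u$. By telescoping, the depth of $T_1$ is at most
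\[
\lceil r/k\rceil+\log_2N\le8(\log N)/\gamma .
\]
Each edge of $T_1$ joins a parent and a child of $T_0$, at distance at most $k$, or two siblings of $T_0$, at distance at most $2k$. Two consecutive sibling edges again join siblings. So every permutation permitted by Lemma~\ref{lem:tree} for $T_1$ is $3k$-local in $G$. Apply that lemma with $\Delta=3$ and $\gamma/8$.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $\mathcal G$ be a hereditary family of finite graphs, and fix $w\ge2$.
\begin{enumerate}
\item If $\mathcal G$ has subexponential growth, then $\sup_{G\in\mathcal G}S(G,w,\eps)<\infty$ for every $\eps>0$.
\item Otherwise there is $\eps_0>0$ such that, for every fixed $\eps\in(0,\eps_0]$, the maximum of $S(G,w,\eps)$ over $n$-vertex graphs in $\mathcal G$ is $\Theta(\log^2n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Both upper bounds follow from Theorem~\ref{thm:ub}. Indeed $N_G(\eta)\le n$ always, and under subexponential growth $N_G(\eta)$ is bounded over $\mathcal G$ for each $\eta>0$.

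For the lower bound, suppose first that the degrees in $\mathcal G$ are unbounded. Then $\mathcal G$ contains, for each $n$, an $n$-vertex graph with one vertex adjacent to all others. All its permutations are $2$-local, and we apply Lemma~\ref{lem:tree} to any balanced binary tree on its vertices.

Suppose now that the degrees are bounded, and let $b(r)$ be the largest size of a ball of radius $r$ in $\mathcal G$. We have $b(r+r')\le b(r)b(r')$, so by Fekete's lemma there is $h>0$ with $b(r)\ge e^{hr}$ for all $r$. Take a ball of radius $\lceil(\log n)/h\rceil$ with at least $n$ vertices, and keep the first $n$ in breadth-first order. They induce a member of $\mathcal G$ with a spanning tree of bounded degree and depth $O(\log n)$. Lemma~\ref{lem:tree} applies again.
\end{proof}

The corollary fails for $w=1$, as the family of stars and edgeless graphs shows. A $1$-local permutation of a star can only exchange the center $v$ with a leaf. Then $\tv(p,q)=|p_v-q_v|$, and $O(1/\eps^2)$ samples suffice.

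\section{Tolerant testing}\label{sec:tolerant}

The upper bound in this section uses only the fact that each $p_i$ has few possible values. On the path it has at most $2w+1$, so a polynomial of degree $2w$ computes $|p_i-q_i|$. This ignores the constraints that link different coordinates of $p$. The lower bound shows that, in the worst case, those constraints save at most a constant factor.

\subsection{Upper bound}

\begin{theorem}\label{thm:tol-ub}
Let $\Delta\ge1$ and $\delta\in(0,1]$. If every ball of radius $w$ in $G$ has at most $\Delta+1$ vertices, then $T(G,w,\delta)=O_{\Delta,\delta}(n^{1-1/\Delta})$. In particular, $T(P_n,w,\delta)=O_{w,\delta}(n^{1-1/(2w)})$.
\end{theorem}
\begin{proof}
It suffices to estimate $\|p-q\|_1$ to within $\delta$. Constants may depend on $\Delta$ and $\delta$. Let $\gamma=\delta/(2\Delta+4)$ and $M_i=\max_{j\in B(i,w)}q_j$. Then $p_i,q_i\in[0,M_i]$ and $\sum_iM_i\le\Delta+1$. We ignore the indices with $M_i\le\gamma/n$, at a total cost of at most $\gamma$.

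For every other $i$, let $Q_i$ be the polynomial of least degree that agrees with
\[
y\mapsto\sqrt{(y-q_i/M_i)^2+\gamma^2}
\]
at the points $q_j/M_i\in[0,1]$, $j\in B(i,w)$. Its degree is at most $\Delta$. The displayed function and its first $\Delta$ derivatives are $O(1)$ on $[0,1]$. By Newton's interpolation formula, the coefficients of $Q_i$ are therefore $O(1)$, however close the points are. By locality, $M_iQ_i(p_i/M_i)$ is within $\gamma M_i$ of $|p_i-q_i|$. So $\sum_iM_iQ_i(p_i/M_i)$ is within $\delta/2$ of $\|p-q\|_1$.

Draw $\mathrm{Poi}(m)$ samples, so that the counts $X_i\sim\mathrm{Poi}(mp_i)$ are independent. Estimate the last sum without bias by replacing $p_i^k$ with $(X_i)_k/m^k$, where $(X)_k$ is the falling factorial. For $X\sim\mathrm{Poi}(\mu)$ we have $\operatorname{Var}(X)_k=\sum_{j=1}^k\binom kj^2j!\,\mu^{2k-j}$. The variance of the estimator is thus
\[
O\Bigl(\sum_iM_i^2\sum_{j=1}^\Delta(mM_i)^{-j}\Bigr)=O\Bigl(\sum_{j=1}^\Delta\frac{n^{j-1}}{m^j}\Bigr).
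\]
For $m=An^{1-1/\Delta}$ with $A\ge1$, this is $O(1/A)$. When $A$ is a large constant, Chebyshev's inequality shows that with probability at least $2/3$ we use at most $2m$ samples and the estimator is within $\delta/2$ of its mean.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:tol-lb}
For every integer $w\ge1$ there are $\delta_w,c_w>0$ such that $T(P_n,w,\delta_w)\ge c_w\,n^{1-1/(2w)}$ for all large enough $n$.
\end{theorem}

\begin{proof}
Constants in this proof depend only on $w$. Put $r=2w-1$. We first work on a single block of $3L$ consecutive sites, where $L$ is large. The unnormalized reference is the sawtooth $z=(z_1,\dots,z_{3L})$, where
\[
z_i=1+\bigl(i\bmod(2w+1)\bigr)\qquad(i\in\mathbb Z).
\]
Any $2w+1$ consecutive entries are the numbers $1,\dots,2w+1$ in some order. Let $\cX$ be the set of vectors $z\circ\pi$, where $\pi$ ranges over the $w$-local permutations of the block. Let $\cP$ be the space of polynomials of degree at most $2r$ in $x_1,\dots,x_{3L}$, and write $\|f\|=\max_{x\in\cX}|f(x)|$.

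Let $g_i$ be the polynomial of degree at most $2w$ with $g_i(y)=|y-z_i|$ for $y\in[2w+1]$. Since $2w\le2r$, the polynomial
\[
D(x)=\sum_{i=1}^{3L}g_i(x_i)
\]
belongs to $\cP$. It equals $\|x-z\|_1$ on $\cX$.

We will construct a linear functional $\cL$ on $\cP$ that is bounded independently of $L$ (Claim~\ref{clm:bounded}), small on monomials (Claim~\ref{clm:moments}), and large on $D$ (Claim~\ref{clm:distance}). Duality will then turn it into two priors on $\cX$.

\paragraph{The functional.}
Let $s_t$ exchange $x_t$ and $x_{t+1}$, and let $\partial_tf=(f-s_tf)/(x_t-x_{t+1})$. This operator lowers degrees by one, satisfies $\partial_t^2=0$, and commutes with $\partial_{t'}$ when $|t-t'|\ge2$. It commutes with multiplication by $x_i$ for $i\notin\{t,t+1\}$, and as operators
\begin{equation}\label{eq:leibniz}
\partial_t\,x_t=x_{t+1}\partial_t+1,\qquad\partial_t\,x_{t+1}=x_t\partial_t-1 .
\end{equation}
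For $1\le a\le b<3L$ and scalar variables $\xi,\theta$, define
\begin{align*}
\mathsf E(\xi)&=(1+\xi\partial_b)(1+\xi\partial_{b-1})\cdots(1+\xi\partial_a)=\sum_k\mathsf e_k\xi^k,\\
\mathsf H(\theta)&=(1+\theta\partial_a)(1+\theta\partial_{a+1})\cdots(1+\theta\partial_b)=\sum_k\mathsf h_k\theta^k .
\end{align*}
Since $\mathsf E(-\theta)\mathsf H(\theta)=1$, the polynomial $\mathsf E(\xi)\mathsf H(\theta)-1$ is divisible by $\xi+\theta$. We take one coefficient of the quotient:
\begin{equation}\label{eq:V}
V_{a,b}=[\xi^{w-1}\theta^{w-1}]\,\frac{\mathsf E(\xi)\mathsf H(\theta)-1}{\xi+\theta}=\sum_{j=0}^{w-1}(-1)^j\,\mathsf e_{w-1-j}\,\mathsf h_{w+j}.
\end{equation}
The second equality follows by comparing coefficients and telescoping. The operator $V_{a,b}$ is homogeneous of degree $-r$. Now choose $a\in[1,L]$ and $b\in[2L,3L-1]$ uniformly and independently, and set
\[
\cL f=\E_{a,b}\,(V_{a,b}f)(z).
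\]

We need a combinatorial expansion of $V_{a,b}$. A \emph{hook} is a triple $\tau=(s,A,A')$ in which all elements of the sets $A,A'$ exceed $s$, and $\{s\}\cup A\cup A'$ is an interval $[s,t]\subseteq[a,b]$. Its \emph{window} is the set of sites $[s,t+1]$. Its operator and its weight are
\[
\partial_\tau=\Bigl(\prod_{i\in A}^{\searrow}\partial_i\Bigr)\,\partial_s\,\Bigl(\prod_{i\in A'}^{\nearrow}\partial_i\Bigr),\qquad
\operatorname{wt}(\tau)=(\xi+\theta)\,\xi^{|A|}\theta^{|A'|},
\]
where indices decrease from left to right in the first product and increase in the second. Then
\begin{equation}\label{eq:hooks}
\mathsf E(\xi)\mathsf H(\theta)=\sum_{\substack{\text{sets }\mathcal T\text{ of hooks}\\\text{with disjoint windows}}}\ \prod_{\tau\in\mathcal T}\operatorname{wt}(\tau)\,\partial_\tau .
\end{equation}
To see this, expand the left side and split the set of indices used in a term into maximal intervals. Operators from different intervals commute, and their windows are disjoint. If the least index $s$ of an interval is taken from both $\mathsf E$ and $\mathsf H$, the term vanishes because $\partial_s^2=0$. The two ways of taking it once give the same operator, which accounts for the factor $\xi+\theta$.

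Call a hook \emph{short} if $|A|,|A'|\le w-1$, and let $\Gamma(\xi,\theta)$ be the sum~\eqref{eq:hooks} restricted to sets of short hooks. Any other term is still a multiple of $\xi^w$ or $\theta^w$ after division by $\xi+\theta$. So we may replace $\mathsf E(\xi)\mathsf H(\theta)$ by $\Gamma$ in the definition of $V_{a,b}$. In particular, $V_{a,b}$ is an alternating sum of $w$ coefficients of $\Gamma$.

\begin{claim}\label{clm:bounded}
For all $a,b$ and all $f\in\cP$, we have $|(V_{a,b}f)(z)|=O(\|f\|)$.
\end{claim}
\begin{proof}
The window of a short hook $\tau$ has at most $2w$ sites, so $z$ has distinct integer entries there. Expanding the divided differences shows that, at any point $x$ agreeing with $z$ on this window,
\[
(\partial_\tau f)(x)=\sum_\rho c_{\tau,\rho}\,f(x\circ\rho),\qquad\sum_\rho|c_{\tau,\rho}|\le2^r,\qquad\sum_\rho c_{\tau,\rho}=0 .
\]
The coefficients do not depend on $f$ or $x$. Each $\rho$ is the product of the adjacent transpositions along a subword of the word defining $\partial_\tau$.

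Each such $\rho$ is $w$-local. Indeed, a product of $k$ distinct adjacent transpositions in decreasing order moves any point at most $k$ steps in one direction, and at most one step in the other. In increasing order, the two directions are exchanged. For the first direction, group $s$ with the increasing part $A'$: the displacement is at most $|A|+1\le w$. For the second, group $s$ with the decreasing part $A$: the displacement is at most $1+|A'|\le w$.

A \emph{move} is a pair $u=(W,\rho)$, where the window $W$ is an interval of at most $2w$ sites and $\rho$ is a $w$-local permutation of $W$. A \emph{packing} is a set $Y$ of moves with disjoint windows. Applying them all to $z$ gives a point $z^Y\in\cX$. Define $\hat f$ on packings by M\"obius inversion, so that $f(z^Y)=\sum_{Y'\subseteq Y}\hat f(Y')$. If $|Y|>2r$, every monomial of $f$ misses some window of $Y$, and so $\hat f(Y)=0$. Therefore
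\[
\Phi(y)=\sum_{\text{packings }Y}\hat f(Y)\prod_{u\in Y}y_u
\]
has degree at most $2r$. Expand each product of hooks in $\Gamma$ as above, and write each value $f(z^Y)$ in terms of $\hat f$. The proper subsets of $Y$ cancel, because $\sum_\rho c_{\tau,\rho}=0$. This gives
\begin{equation}\label{eq:GammaPhi}
(\Gamma(\xi,\theta)f)(z)=\Phi(y),\qquad\text{where }\ y_{(W,\rho)}=\sum_{\text{short }\tau\text{ with window }W}\operatorname{wt}(\tau)\,c_{\tau,\rho}.
\end{equation}
For $|\xi|,|\theta|\le1$, this vector satisfies $\|y\|_\infty=O(1)$.

We next bound $\Phi$ at small nonnegative vectors. Let $\kappa=O(1)$ bound the number of moves whose window ends at a given site, and suppose that $0\le y_u\le y_0:=1/(8w\kappa)$ for all $u$. Let each site $t$ independently propose at most one move whose window ends at $t$. It proposes $u=(W,\rho)$ with probability
\[
y_u\Big/\prod_{t'\in W,\ t'<t}(1-\omega_{t'}),
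\]
where $\omega_{t'}$ is the probability that $t'$ makes a proposal. This is well defined from left to right: if the earlier $\omega_{t'}$ are at most $1/(4w)$, the product is at least $1/2$, and so $\omega_t\le2\kappa y_0=1/(4w)$.

Accept a proposed move if no other site of its window makes a proposal. Of two overlapping windows, one contains the right end of the other, so the accepted moves form a packing $\mathbf Y$. The move $u$ is accepted with probability $y_u$, and this event depends only on the sites of its window. Hence $\Pr[Y\subseteq\mathbf Y]=\prod_{u\in Y}y_u$ for every packing $Y$. It follows that $\Phi(y)=\E f(z^{\mathbf Y})$, and $|\Phi(y)|\le\|f\|$.

Any real vector with $\|y\|_\infty\le R=O(1)$ can be written as $R(y^+-y^-)$, where $y^+$ and $y^-$ have entries in $[0,1]$ and disjoint supports. The bivariate polynomial $(v,v')\mapsto\Phi(vy^++v'y^-)$ has degree at most $2r$ and is bounded by $\|f\|$ on $[0,y_0]^2$. All norms on the space of such polynomials are equivalent, so its value at $(R,-R)$ is $O(\|f\|)$.

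By~\eqref{eq:GammaPhi}, the polynomial $(\Gamma(\xi,\theta)f)(z)$ is thus $O(\|f\|)$ on $[-1,1]^2$. Its degree in $(\xi,\theta)$ is at most $2r$, since a term of degree $k$ applies $k$ divided differences to $f$. So its coefficients are $O(\|f\|)$, and the claim follows.
\end{proof}

\begin{claim}\label{clm:moments}
For $0\le d\le2r$, the monomials $x^\alpha$ of degree $d$ satisfy
\[
\sum_{|\alpha|=d}(\cL x^\alpha)^2=
\begin{cases}0&\text{if }d<r,\\ O(1/L)&\text{if }d=r,\\ O(L^{d-r})&\text{if }d>r.\end{cases}
\]
\end{claim}
\begin{proof}
The case $d<r$ follows from homogeneity. For an interval $U$, let $I(U)$ be the ideal generated by the variables $x_j$ with $j\in U$. We first show that, for every polynomial $f$,
\begin{equation}\label{eq:ideal}
V_{a,b}(x_if)\in I([i-2w,i+2w])\qquad\text{if }|i-a|>2w\text{ and }|i-b|>2w .
\end{equation}
If $i\notin[a,b+1]$, then $x_i$ commutes with $V_{a,b}$ and this is clear. Otherwise $[i-2w,i+2w]\subseteq[a,b]$. By~\eqref{eq:leibniz}, we have the operator identities
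\begin{align*}
(1+\theta\partial_i)\,x_i&=\theta x_{i+1}\partial_i+(x_i+\theta),\\
(1+\theta\partial_t)(x_{t+1}+\theta)&=x_{t+1}+\theta\,(x_t+\theta)\,\partial_t .
\end{align*}
Fix $k\le r$, and apply the factors of $\mathsf H(\theta)$ to $x_if$, starting from the right. Those with index above $i$ commute with $x_i$. Use the first identity at index $i$, and the second at $t=i-1,\dots,i-k$. At each step, the first term on the right side is a multiple of a variable in $[i-k,i+1]$ that commutes with all the remaining factors. We carry only the second term to the next step.

After index $i-k$, the carried term has the form $\theta^k(x_{i-k}+\theta)\tilde f$. Modulo $\theta^{k+1}$ it equals $\theta^kx_{i-k}\tilde f$, and the remaining factors do not change it. We have shown that
\[
\mathsf h_k(x_if)\in I([i-k,i+1])\qquad\text{whenever }[i-k,i+1]\subseteq[a,b+1].
\]
Reversing the order of the sites turns $\mathsf H(\theta)$ into $\mathsf E(-\theta)$. So likewise $\mathsf e_k(x_if)\in I([i-1,i+k])$ whenever $[i-1,i+k]\subseteq[a,b+1]$. Applying both facts to the last expression in~\eqref{eq:V} proves~\eqref{eq:ideal}.

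Now let $|\alpha|=d\ge r$. Choose a largest set $U_\alpha$ of sites in the support of $\alpha$ with pairwise distances greater than $4w$, and let $j=|U_\alpha|\ge1$. Let $X\in\{0,1,2\}$ count the endpoints $a,b$ that are within $2w$ of $U_\alpha$. Each endpoint is that close to at most one site of $U_\alpha$. By~\eqref{eq:ideal}, $V_{a,b}x^\alpha$ lies in at least $j-X$ ideals generated by disjoint sets of variables. Each of its monomials then has degree at least $j-X$. But it is homogeneous of degree $d-r$, so it is zero unless $X\ge j-(d-r)$.

Since $a$ and $b$ are independent and uniform, $\Pr[X\ge k]=O(L^{-k})$. Claim~\ref{clm:bounded} gives $|(V_{a,b}x^\alpha)(z)|=O(1)$ in all cases. Hence
\[
|\cL x^\alpha|=O\bigl(L^{-\max\{0,\;j-d+r\}}\bigr).
\]
By maximality, the whole support of $\alpha$ is within $4w$ of $U_\alpha$. So only $O(L^j)$ monomials of degree $d$ have a given value of $j$, and the sum in the claim is
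\[
O\Bigl(\sum_{j=1}^dL^{\,j-2\max\{0,\;j-d+r\}}\Bigr).
\]
The largest exponent is $-1$ if $d=r$, and $d-r$ if $d>r$.
\end{proof}

\begin{claim}\label{clm:distance}
For large $L$, we have $|\cL D|=\Omega(L)$.
\end{claim}
\begin{proof}
A product of two or more hooks with disjoint windows annihilates every polynomial in a single variable. By~\eqref{eq:V} and~\eqref{eq:hooks}, $V_{a,b}D$ is therefore the sum of $\partial_\tau D$ over the hooks with $|A|=|A'|=w-1$. Such a hook applies $w$ operators with decreasing indices, ending at $s$. It then applies $w-1$ operators with increasing indices, all above $s$.

The first operator, say $\partial_t$, gives $g[x_t,x_{t+1}]$ with $g=g_t-g_{t+1}$. By symmetry, $g[x_u,\dots,x_v]$ is annihilated by every $\partial_i$ except for two, which act by
\[
\partial_{u-1}\,g[x_u,\dots,x_v]=-g[x_{u-1},\dots,x_v],\qquad\partial_v\,g[x_u,\dots,x_v]=g[x_u,\dots,x_{v+1}] .
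\]
So the only sequence of indices that can contribute is $t,t-1,\dots,t-w+1$, followed by $t+1,\dots,t+w-1$. Consequently,
\[
(V_{a,b}D)(z)=(-1)^{w-1}\sum_{t=a+w-1}^{b-w+1}(g_t-g_{t+1})[z_{t-w+1},\dots,z_{t+w}] .
\]
The summand has period $k=2w+1$, and $b-a\ge L$. It remains to show that its sum $\sigma$ over one period is nonzero. Collecting the two terms that involve each $g_i$ and using~\eqref{eq:dd}, we get
\[
\sigma=\sum_{i=0}^{k-1}(z_{i+w}-z_{i-w})\,g_i[1,\dots,k]=k\,g_w[1,\dots,k]-\Bigl(\sum_{i=0}^{k-1}g_i\Bigr)[1,\dots,k].
\]
Here we used that $z_{i+w}-z_{i-w}$ equals $k-1$ for $i=w$, and $-1$ for the other values of $i$.

On the nodes $1,\dots,k$, the second difference of $g_w(y)=|y-w-1|$ is $2$ at the middle node and zero at the other interior nodes. Hence
\[
g_w[1,\dots,k]=\frac{2(-1)^{w-1}}{(2w)!}\binom{2w-2}{w-1}.
\]
The second difference of $\sum_ig_i$ is $2$ at every interior node, so this sum agrees on the nodes with a monic quadratic. Its divided difference of order $2w$ is $1$ if $w=1$, and $0$ if $w\ge2$. Thus $\sigma=2$ if $w=1$, and $\sigma=k\,g_w[1,\dots,k]\ne0$ if $w\ge2$.
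\end{proof}

\paragraph{The two priors.}
By Claim~\ref{clm:bounded}, $\cL f$ depends only on the restriction of $f$ to $\cX$, and $\cL$ has norm $O(1)$ for the supremum norm. By the Hahn--Banach theorem, there is a signed measure $\nu$ on $\cX$ with $\|\nu\|_1=O(1)$ and $\int f\,d\nu=\cL f$ for all $f\in\cP$. Its total mass is $\cL1=0$. Also $\|\nu\|_1=\Omega(1)$, by Claim~\ref{clm:distance} and $\|D\|=O(L)$. Normalizing its positive and negative parts gives probability measures $\mu_0,\mu_1$ on $\cX$, which we order so that
\begin{equation}\label{eq:priors}
\E_{\mu_1}D-\E_{\mu_0}D=\Omega(L),\qquad|\E_{\mu_1}f-\E_{\mu_0}f|=O(|\cL f|)\quad\text{for all }f\in\cP .
\end{equation}

Take $L=\lceil n^{1/(4w)}\rceil$, and place $M=\lfloor n/(3L)\rfloor$ consecutive blocks on the path. Let $Z=M\|z\|_1=\Theta(n)$. The reference $q$ equals $z/Z$ on each block and zero on the remaining sites. Under hypothesis $h\in\{0,1\}$, the distribution $p$ equals $x/Z$ on each block, with an independent $x\sim\mu_h$ for each. It always satisfies the promise.

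The distance $\tv(p,q)$ is a sum of $M$ independent terms $D(x)/(2Z)=O(L/n)$, so its variance is $O(L/n)=o(1)$. By~\eqref{eq:priors}, its mean under hypothesis $1$ exceeds its mean under hypothesis $0$ by at least a constant, which we call $3\delta_w$. Let $\eps$ be the smaller mean plus $\delta_w$. With probability $1-o(1)$, we have $\tv(p,q)\le\eps$ under hypothesis $0$, and $\tv(p,q)>\eps+\delta_w$ under hypothesis $1$.

\paragraph{Indistinguishability.}
Let $\lambda=c\,n^{-1/(2w)}$ for a small constant $c>0$, and draw $\mathrm{Poi}(\lambda Z)$ samples. The count vectors of different blocks are independent. All points of $\cX$ have the same coordinate sum, so a block has count vector $\alpha$ with probability
\[
Q_h(\alpha)=e^{-\lambda\|z\|_1}\,\frac{\lambda^{|\alpha|}}{\alpha!}\,\E_{\mu_h}x^\alpha .
\]
We have $x^\alpha\ge1$ on $\cX$. For $|\alpha|\le2r$, it follows from~\eqref{eq:priors} that
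\[
\bigl(\sqrt{Q_1(\alpha)}-\sqrt{Q_0(\alpha)}\bigr)^2\le\frac{(Q_1(\alpha)-Q_0(\alpha))^2}{Q_0(\alpha)}=O\bigl(\lambda^{|\alpha|}(\cL x^\alpha)^2\bigr).
\]
Under either hypothesis, $|\alpha|>2r$ has probability $O((\lambda L)^{2r+1})$. By Claim~\ref{clm:moments} and $\lambda L\le1$, the squared Hellinger distance between the two full experiments is at most
\begin{align*}
M\,\hel^2(Q_0,Q_1)&=O\Bigl(\frac nL\Bigr)\cdot\Bigl(\frac{\lambda^r}L+\sum_{d=r+1}^{2r}\lambda^dL^{d-r}+(\lambda L)^{2r+1}\Bigr)\\
&=O(n\lambda^{r+1})\cdot\Bigl(\frac1{\lambda L^2}+1+(\lambda L^2)^r\Bigr).
\end{align*}
Since $n\lambda^{r+1}=c^{2w}$ and $c\le\lambda L^2\le4c$, this is $O(c)$. Choose $c$ so that the two experiments are within total variation distance $1/10$.

A tester using at most $\lambda Z/2$ samples could be run on the Poisson sample, except with probability $o(1)$. It would then accept under the two hypotheses with probabilities differing by at least $1/3-o(1)$, a contradiction. So $T(P_n,w,\delta_w)>\lambda Z/2=\Omega(n^{1-1/(2w)})$.
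\end{proof}

\begin{corollary}\label{cor:connected}
Fix $w\ge3$ and let $k=\lfloor w/3\rfloor$. For all large enough $n$, every connected graph $G$ on $n$ vertices satisfies $T(G,w,\delta_k)\ge c_k\,n^{1-1/(2k)}$.
\end{corollary}
\begin{proof}
The vertices of any finite connected graph can be ordered so that consecutive ones are at distance at most three~\cite{Sek60,Kar68}. A permutation that is $k$-local on the resulting path is $w$-local in $G$.
\end{proof}

\subsubsection*{Multiplicative approximation}

For off-by-one errors, longer teeth give a simple instance in which the ratio of the two distances is as large as we like.

\begin{theorem}\label{thm:mult}
Let $k\ge13$ be odd, and let $n\ge k$. There is a reference $q$ on $P_n$ for which distinguishing $\tv(p,q)\le\frac{10}{k(k-1)}$ from $\tv(p,q)\ge\frac1k$, under the promise of a $1$-local permutation, requires $\Omega(\sqrt{n/k})$ samples. The implied constant is absolute.
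\end{theorem}
\begin{proof}
Concatenate $M=\lfloor n/k\rfloor$ copies of the tooth $(0,1,\dots,k-1)$, pad with zeros, and divide by $Z=Mk(k-1)/2$. This is $q$. We describe two random relabelings in terms of the unnormalized values.

In the \emph{far} case, each tooth independently tosses a fair coin, and swaps along either all its odd-numbered edges or all its even-numbered edges. Then $\tv(p,q)=M(k-1)/(2Z)=1/k$. In expectation, the first entry of each tooth gains $1/2$, the last loses $1/2$, and the others are unchanged.

In the \emph{close} case, each edge joining two consecutive teeth is swapped independently with probability $1/(2k-2)$. The expected distance is $(M-1)/(2Z)<1/(k(k-1))$. By Markov's inequality, the distance is at most $10/(k(k-1))$ with probability at least $9/10$. The expected entries are the same as in the far case, except at the first site of the first tooth and the last site of the last tooth. The two mean distributions are thus at distance $1/(2Z)$.

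Lemma~\ref{lem:birthday} applies to both cases with $\mu=1/M$. In the far case the parts are the teeth. In the close case they are the joining edges. In both, the remaining sites are singletons. So the two laws of $m$ samples are within $2m^2/M+m/(2Z)\le3m^2/M$ of each other. A correct tester needs this to be at least $\frac9{10}\cdot\frac23-\frac13$, which forces $m=\Omega(\sqrt M)$.
\end{proof}

With Remark~\ref{rem:tolerance}, this locates the limit of cheap tolerance for off-by-one errors, up to a logarithmic factor. For a small fixed $\eps$, a tolerance of $c\,\eps^2/\log(1/\eps)$ costs a number of samples independent of $n$, while a tolerance of $C\eps^2$ costs $\Omega(\sqrt{\eps n})$. Here $c$ and $C$ are suitable absolute constants.

\begin{thebibliography}{BFNV19}

\bibitem[Ave74]{Ave74}
A.~Avez.
Th\'eor\`eme de Choquet--Deny pour les groupes \`a croissance non exponentielle.
\emph{C. R. Acad. Sci. Paris S\'er. A}, 279, 1974.

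\bibitem[BFNV19]{BFNV19}
A.~Bouland, B.~Fefferman, C.~Nirkhe, and U.~Vazirani.
On the complexity and verification of quantum random circuit sampling.
\emph{Nature Physics}, 15, 2019. See also arXiv:1803.04402.

\bibitem[CJKL22]{CJKL22}
C.~L. Canonne, A.~Jain, G.~Kamath, and J.~Li.
The price of tolerance in distribution testing.
In \emph{COLT}, 2022. arXiv:2106.13414.

\bibitem[CW21]{CW21}
C.~L. Canonne and K.~Wimmer.
Identity testing under label mismatch.
In \emph{ISAAC}, pages 55:1--55:17, 2021. arXiv:2105.01856.

\bibitem[FG98]{FG98}
S.~Fomin and C.~Greene.
Noncommutative Schur functions and their applications.
\emph{Discrete Mathematics}, 193, 1998.

\bibitem[FH24]{FH24}
R.~Ferreira Pinto Jr. and N.~Harms.
Distribution testing with a confused collector.
In \emph{ITCS}, 2024. arXiv:2311.14247.

\bibitem[FS94]{FS94}
S.~Fomin and R.~P. Stanley.
Schubert polynomials and the nilCoxeter algebra.
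\emph{Advances in Mathematics}, 103, 1994.

\bibitem[JHW18]{JHW18}
J.~Jiao, Y.~Han, and T.~Weissman.
Minimax estimation of the $L_1$ distance.
\emph{IEEE Transactions on Information Theory}, 64, 2018. arXiv:1705.00807.

\bibitem[Kar68]{Kar68}
J.~J. Karaganis.
On the cube of a graph.
\emph{Canadian Mathematical Bulletin}, 11, 1968.

\bibitem[Lam08]{Lam08}
T.~Lam.
Schubert polynomials for the affine Grassmannian.
\emph{Journal of the American Mathematical Society}, 21, 2008. arXiv:math/0603125.

\bibitem[Pan08]{Pan08}
L.~Paninski.
A coincidence-based test for uniformity given very sparsely sampled discrete data.
\emph{IEEE Transactions on Information Theory}, 54, 2008.

\bibitem[Sek60]{Sek60}
M.~Sekanina.
On an ordering of the set of vertices of a connected graph.
\emph{Publ. Fac. Sci. Univ. Brno}, 412, 1960.

\bibitem[She85]{She85}
J.~B. Shearer.
On a problem of Spencer.
\emph{Combinatorica}, 5, 1985.

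\bibitem[VV11]{VV11}
G.~Valiant and P.~Valiant.
The power of linear estimators.
In \emph{FOCS}, 2011.

\bibitem[VV17]{VV17}
G.~Valiant and P.~Valiant.
An automatic inequality prover and instance optimal identity testing.
\emph{SIAM Journal on Computing}, 46, 2017.

\bibitem[WY16]{WY16}
Y.~Wu and P.~Yang.
Minimax rates of entropy estimation on large alphabets via best polynomial approximation.
\emph{IEEE Transactions on Information Theory}, 62, 2016.

\end{thebibliography}
\end{document}
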